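# Nearly Tight Overload Bounds for Online Task Assignment With Known Multi-Dimensional Worker Skills

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a crowdsourcing system with multi-dimensional tasks, a service rate is the inner product of a worker's skill vector and a task's feature vector, both nonnegative and of dimension $m$. We ask by what factor an online scheduler must overload the busiest of $M$ workers to match the offline utility. We assume that skills are known and that each task is dispatched immediately. For a common deadline and a workload that can be completed offline, the best general bound has been $O(\log M)$. We show that for divisible tasks and $M\ge m$ the factor is $(1+o(1))\ln m$, however large the crowd. For indivisible tasks we give a deterministic algorithm with factor $O((m\log m)^{1/3}+\log\log M)$. Every randomized algorithm needs $\Omega(\min\{m^{1/3},\log M\})$, and also $\Omega(\log\log M)$ when $m\ge\log^*M$. Two skills already rule out a constant factor. These bounds nearly determine the competitive ratio of online load balancing at every dimension between related and unrelated machines. The upper bounds extend, with additional logarithmic terms, to arbitrary deadlines and to excess demand with concave utilities.

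**INDEX TERMS** Online task assignment, multi-dimensional crowdsourcing tasks, load balancing, competitive ratio, regret bound.

## I. INTRODUCTION

A crowdsourcing platform has many workers, but a few skills may explain their performance. Li and Cai [1] model this by giving worker $i$ a vector $w_i$ and task $j$ a vector $v_j$, with service rate $w_i^\top v_j$. A large-scale task (L-task) consists of atomic tasks (A-tasks) and has a concave utility. A scheduler is judged by its *regret*, which is the utility it loses, and by its *fit*, which measures capacity violation.

The fit in [1] is a signed sum over workers, so idle workers offset overloaded ones. A deadline, however, is missed as soon as one worker is overloaded. In this paper, we study the overload of the *busiest* worker when future tasks are unknown and the regret must stay below a chosen constant.

The classical theory covers the two extremes. Consider a common deadline and a workload that can be completed offline. With one skill, workers are related machines, and constant overload suffices [4]. With as many skills as workers, they are unrelated machines, and the overload is $\Theta(\log M)$ [4], [5]. To our knowledge, no better general bound was known in between.

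The intermediate range is difficult for three reasons. (1) A rare combination of skills must be saved for tasks that have not yet arrived. (2) A slow worker can share a divisible task, but may be unable to finish even one A-task in time. (3) Speeds can span many orders of magnitude, so low dimension does not mean few worker types.

Our contributions are listed below. The algorithms require known skills, and all bounds assume immediate dispatch. Here $r>0$ is the chosen regret allowance, $T$ is the number of time slots, and $\Lambda$ is the utility that even the offline optimum must give up.

- **Divisible tasks.** We obtain regret at most $r$ and fit $O(\log m+\log T+\log(1+\Lambda/r))$. For $T=1$, $\Lambda=0$ and $M\ge m$, the optimal fit is $(1+o(1))\ln m$.
- **Atomic tasks.** We obtain regret at most $r$ and fit
$$O\big((m\log m)^{1/3}+\log\log M+\log T+\log(1+\Lambda/r)\big).$$
The dependence on the crowd size is exponentially smaller than in the unrelated-machines bound.
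- **Lower bounds.** For atomic tasks, $T=1$ and $m\ge2$, we prove nearly matching bounds against randomized schedulers. In particular, we determine the optimal competitive ratio $\rho(m,M)$ for maximum load within a factor $O(\log\rho(m,M))$.

*Organization:* Section II reviews earlier work, and Section III gives the model. Sections IV and V treat divisible and atomic tasks. Section VI proves the lower bounds, and Section VII concludes. The lemmas are proved in the Appendix.

## II. RELATED WORK

Several works maximize concave utilities under deadlines. In [3], the scheduler has fixed capacity and obtains a constant fraction of the optimum. In [1] and [2], service rates are estimated by bandit methods. We do not study estimation. Theorem 3(c) shows that our bounds fail if skills are discovered only as tasks arrive.

In online load balancing, Aspnes *et al.* [4] give a constant ratio for related machines and an $O(\log M)$ ratio for unrelated machines. Azar, Naor and Rom [5] prove the matching logarithmic lower bound. Reference [6] gives recent constants for related machines. We use the exponential potential and the doubling technique of [4], admission by exponential prices as in [7], and prices indexed by time as in [8].

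Other structured models have also been studied. Reference [9] considers server hierarchies, and [10] considers jobs that load several resources. In [11] and [12], doubly logarithmic ratios follow from predictions about the job sequence, which we do not assume. Reference [13] studies offline scheduling when the *processing times* have low rank. In our model, the *rates* have low rank.

Our geometric tools come from earlier work. Lemma 1 is a version of Barvinok's tensor-power approximation of convex bodies [14], proved here through the Kiefer–Wolfowitz theorem [15], [16]. Our worker weights are analogous to the sensitivities of [17]. Varadarajan and Xiao [18] bound sensitivities by repeatedly removing coresets, and we use the same layering. The new step is to turn these layers into an online guarantee for every worker.

The lower bounds use the elimination arguments of [5], the encoding of words as sets from [19], and geometrically separated speeds as in [20].

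## III. PROBLEM FORMULATION AND SYSTEM MODEL

We write $\log x=\max\{1,\log_2x\}$ and let $\log^{(k)}$ be its $k$-fold iterate. Thus $\log^{(k)}M=1$ for $k\ge\log^*M$. Table 1 lists the main variables.

**TABLE 1.** Main variables.

| Variable | Meaning |
|---|---|
| $M,\ m$ | number of workers, number of skills |
| $w_i,\ v_j$ | skill vector, feature vector |
| $[a_j,d_j]$ | time window of L-task $j$ |
| $n_j,\ f_j$ | its number of A-tasks, its utility |
| $L_{iI}$ | load of worker $i$ in interval $I$ |
| $r$ | regret allowance |
| $\Lambda$ | utility given up by the offline optimum |

### A. PROBLEM FORMULATION

The vectors $w_1,\dots,w_M\in\mathbb R_{\ge0}^m$ are known in advance. L-task $j$ has a vector $v_j\in\mathbb R_{\ge0}^m$, a window $[a_j,d_j]$ with integers $0\le a_j<d_j\le T$, and $n_j$ A-tasks. Its utility $f_j$ is continuous, concave and nondecreasing on $[0,n_j]$, with $f_j(0)=0$.

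Worker $i$ needs time $1/(w_i^\top v_j)$ for one A-task of $j$, and cannot serve $j$ if the rate is zero. Capacities and task sizes are absorbed into the lengths of the vectors. Our algorithms ignore workers with $w_i=0$.

L-tasks are announced one at a time, no later than their windows open. Before seeing the next one, the scheduler irrevocably chooses amounts $x_{ij}\ge0$ with $\sum_ix_{ij}\le n_j$ and earns $f_j(\sum_ix_{ij})$. The amounts are real in the *divisible* case and integral in the *atomic* case.

Let $I$ range over the $K=T(T+1)/2\le T^2$ intervals of positive length in $[0,T]$ with integer endpoints. Define

$$
p^j_{iI}=\begin{cases}\dfrac1{|I|\,w_i^\top v_j}&[a_j,d_j]\subseteq I,\\[2mm]0&\text{otherwise,}\end{cases}
\qquad L_{iI}=\sum_jp^j_{iI}x_{ij}. \tag{1}
$$

We omit the superscript $j$ when the task is clear. A worker who runs its tasks preemptively can meet all deadlines exactly when $L_{iI}\le1$ for all $I$ [21]. Let OPT be the largest offline utility under these constraints, with real or integral amounts according to the case.

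### B. PERFORMANCE METRICS

For a scheduler with total utility ALG, put

$$
\mathrm{Reg}=\mathrm{OPT}-\mathrm{ALG},\qquad
\mathrm{Fit}=\max_{i,I}L_{iI},\qquad
\Lambda=\sum_jf_j(n_j)-\mathrm{OPT}. \tag{2}
$$

Thus Fit is the least speed-up with which every worker meets every deadline. Note that $\mathrm{Reg}\ge-\Lambda$.

An input is *feasible* if all its work can be assigned offline with $\mathrm{Fit}\le1$. In that case $\Lambda=0$. A scheduler is *complete* if it assigns all work on feasible inputs. The case of a common window is $T=1$, where Fit is the usual makespan.

## IV. ONLINE ASSIGNMENT FOR THE DIVISIBLE CASE

### A. DESIGN OF THE ONLINE ALGORITHM

We weight each worker by its largest share of any skill. Let $W=\sum_iw_i$ and

$$
\sigma_i=\max_{k:\,W_k>0}\frac{w_{ik}}{W_k},\qquad S=\sum_i\sigma_i .
$$

Then

$$
S\le m,\qquad w_i^\top v\le\sigma_i\,W^\top v\quad\text{for all }v\ge0. \tag{3}
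$$

For $\eta\in(0,1)$, define prices and their sum by

$$
y_{iI}=\frac{r\sigma_i}{SK}\,e^{\eta L_{iI}},\qquad\Phi=\sum_{i,I}y_{iI}.
$$

Initially $\Phi=r$. Algorithm 1 gives the Online Divisible Scheduler (ODS).

**Algorithm 1: ODS**

1. Compute the weights $\sigma_i$.
2. For each L-task $j$, choose the amounts that maximize $f_j(\sum_ix_{ij})$ minus the resulting increase of $\Phi$.

### B. ODS ALGORITHM'S PERFORMANCE

**Theorem 1:** In the divisible case, for every $r>0$ and $\eta\in(0,1)$, ODS satisfies

$$
\mathrm{Reg}\le r,\qquad
\mathrm{Fit}\le\frac1\eta\ln\frac{mT^3(1+\Lambda/r)}{1-\eta}. \tag{4}
$$

*Proof:* Let $x^*$ be an offline optimum. Fix $j$, and let $c_i=\sum_Iy_{iI}p_{iI}$, with prices taken just after $j$ is assigned. The derivative of $\Phi$ in $x_{ij}$ is $\eta c_i$. Optimality of the choice and concavity of $f_j$ give

$$
f_j\Big(\sum_ix^*_{ij}\Big)-f_j\Big(\sum_ix_{ij}\Big)\le\eta\sum_ic_i(x^*_{ij}-x_{ij}),
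$$

where the sums run over workers of positive rate. By convexity, $\Phi$ increases by at most $\eta\sum_ic_ix_{ij}$.

Add these two inequalities and sum over $j$. Prices never decrease and offline loads are at most 1, so the final potential satisfies

$$
\mathrm{Reg}+\Phi-r\le\eta\Phi .
$$

Hence $\mathrm{Reg}\le r$. Since $\mathrm{Reg}\ge-\Lambda$, we also get $\Phi\le(r+\Lambda)/(1-\eta)$.

Now let $j$ be the last task that increases $L_{iI}$. Using the prices just after $j$, put $Y_{i'}=\sum_{J\supseteq[a_j,d_j]}y_{i'J}/|J|$ for every worker $i'$. Since $x_{ij}>0$, moving work from $i$ to $i'$ cannot lower $\Phi$. Therefore

$$
Y_i\,w_{i'}^\top v_j\le Y_{i'}\,w_i^\top v_j\qquad\text{for all }i'.
$$

Summing over $i'$ and using (3) gives $Y_i\le\sigma_i\Phi$. Thus $y_{iI}\le T\sigma_i\Phi$, which means $e^{\eta L_{iI}}\le SKT\Phi/r$. This proves (4). □

For $T=1$ and $\Lambda=0$, the choice $\eta=1-1/\ln m$ gives $\mathrm{Fit}\le(1+o(1))\ln m$ as $m\to\infty$.

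## V. ONLINE ASSIGNMENT FOR THE ATOMIC CASE

The proof of Theorem 1 moves a small amount of work to a cheaper worker, however slow that worker is. For an A-task, we need a substitute that is both cheap and fast.

### A. ARRANGING WORKERS IN LAYERS

Let $g\ge1$. A *$g$-crew* of a set $A$ of workers is a nonempty subset $C\subseteq A$ such that

$$
\max_{i\in C}w_i^\top v\ge\frac1g\max_{i\in A}w_i^\top v\qquad\text{for every }v\ge0 .
$$

**Lemma 1:** Let $1\le q\le m$ be an integer and $g=\sqrt{2em/q}$. Every nonempty set of workers has a $g$-crew of size at most $g^{4q}$.

The proof is in Appendix A.

Let layer 1 be such a crew of all workers. Let layer 2 be such a crew of the remaining workers, and continue until none remain. Write $\ell(i)$ for the layer of worker $i$. Worker $i$ was available when layers $1,\dots,\ell(i)$ were chosen. Hence:

> **(S)** For every task, each of the layers $1,\dots,\ell(i)$ contains a worker whose rate is at least $1/g$ times that of $i$.

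The layer sizes also give

$$
Z:=\sum_i\frac1{\ell(i)}\le g^{4q}(1+\ln M). \tag{5}
$$

Alternatively, we may put all workers in one layer. Then (S) holds with $g=1$ and $Z\le M$.

### B. DESIGN OF THE ONLINE ALGORITHM

Put $\beta=3/2$ and $\kappa=3T\beta^g$. Define

$$
y_{iI}=\frac{r}{ZK\,\ell(i)}\,\beta^{L_{iI}},\qquad\Phi=\sum_{i,I}y_{iI}. \tag{6}
$$

Initially $\Phi=r$. The *cost* of giving an A-task to worker $i$ is the resulting increase of $\Phi$, namely $\sum_Iy_{iI}(\beta^{p_{iI}}-1)$. Worker $i$ is *admissible* if its rate is positive and, at the current prices,

$$
y_{iI}\,\beta^{p_{iI}}\le\frac{\kappa\Phi}{\ell(i)}\qquad\text{for all }I\supseteq[a_j,d_j]. \tag{7}
$$

Algorithm 2 gives the Online Atomic Scheduler (OAS).

**Algorithm 2: OAS**

1. Compute the layers.
2. For each L-task $j$, and for $k=1,\dots,n_j$:
   - Set $u=f_j(k)-f_j(k-1)$.
   - If some admissible worker has cost at most $u$, give the A-task to a cheapest admissible worker and update the prices.
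   - Otherwise, drop the A-task.

A drop changes no price, and the values $u$ are nonincreasing in $k$. So OAS serves a prefix of each L-task, and its utility is the sum of the served values $u$. In *complete mode*, OAS uses $u=\infty$.

### C. OAS ALGORITHM'S PERFORMANCE

**Theorem 2:** In the atomic case, for every $r>0$, OAS satisfies

$$
\mathrm{Reg}\le r,\qquad
\mathrm{Fit}\le g+\log_\beta\big(6ZT^3(1+\Lambda/r)\big). \tag{8}
$$

For a choice of layers that depends only on the workers,

$$
\mathrm{Fit}=O\Big(\min\{\log M,(m\log m)^{1/3}\}+\log\log M+\log T+\log(1+\Lambda/r)\Big). \tag{9}
$$

On feasible inputs, complete mode serves every A-task and satisfies these bounds with $\Lambda=0$.

The key fact is that the restriction (7) never excludes all good choices.

**Lemma 2:** Suppose that worker $i$ has positive rate for the current A-task and that $p_{iI}\le1$ for all $I$. Then some admissible worker has cost at most $\frac12\sum_Iy_{iI}p_{iI}$.

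The proof is in Appendix B.

*Proof of Theorem 2:* Fix an offline optimum, and regard it as serving a prefix of each L-task. Charge each A-task its cost if OAS serves it, and its value $u$ otherwise. This charge is at most $u$, and at most the cost of any admissible worker.

The A-tasks dropped by the optimum are therefore charged at most $\Lambda$ in total. If the optimum gives an A-task to worker $i$, then $p_{iI}\le1$ for all $I$, and Lemma 2 bounds the charge by $\frac12\sum_Iy_{iI}p_{iI}$. Prices never decrease and offline loads are at most 1. So these charges total at most $\Phi/2$, where $\Phi$ is the final potential.

The sum of all charges equals $(\Phi-r)+(\Lambda+\mathrm{Reg})$. Hence

$$
\mathrm{Reg}+\Phi/2\le r. \tag{10}
$$

This gives $\mathrm{Reg}\le r$ and $\Phi\le2(r+\Lambda)$.

Apply (6) and (7) to the last assignment that increases $L_{iI}$. We get $\beta^{L_{iI}}\le\kappa ZK\Phi/r$, which proves (8).

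For (9), take $q=\lceil m^{1/3}/(\log m)^{2/3}\rceil$. Then both $g$ and $q\log g$ are $O((m\log m)^{1/3})$, and (5) applies. Use the single layer instead if it gives a smaller bound.

In complete mode on a feasible input, Lemma 2 always supplies an admissible worker. The same charging gives $\Phi-r\le\Phi/2$. Thus $\Phi\le2r$, and the fit bound follows as before. □

## VI. LOWER BOUNDS

Throughout this section $T=1$. Schedulers may be randomized. Each hard input may depend on the scheduler, but not on its random choices. Unused coordinates and unused workers are set to zero.

Most bounds are stated for complete schedulers. Up to an arbitrarily small additive loss, they also hold for schedulers with $\mathbb E[\mathrm{Reg}]\le r$. To see this, give each unit of work utility $u$, so that the expected amount dropped is at most $r/u$. Then give all dropped work to a fastest worker. Each construction uses finitely many inputs, so the added expected load tends to zero uniformly as $u\to\infty$.

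### A. BOUNDS FOR THE DIVISIBLE CASE

Parts (a) and (c) below are the elimination arguments of [5], written in our model.

**Theorem 3:**

(a) In the divisible case, every complete scheduler has $\mathbb E[\mathrm{Fit}]\ge\ln\min\{m,M\}$ on some feasible input.

(b) Let $h\ge1$ be an integer. In either case, a scheduler with $\mathbb E[\mathrm{Reg}]\le r$ on all inputs has $\mathbb E[\mathrm{Fit}]\ge(h-1)/2$ on some input with $\Lambda\le2^hr$.

(c) Suppose that skills are hidden, and each L-task reveals only its rates on all workers. Even in the divisible case, every complete scheduler has $\mathbb E[\mathrm{Fit}]\ge\frac12\min\{m,\lfloor\log_2M\rfloor\}$ on some feasible input.

*Proof:* (a) Take $h=\min\{m,M\}$ active workers with $w_i=e_i$. In each round, announce one unit of work whose feature vector indicates the active workers. Then deactivate an active worker of least expected load. The last worker has expected load at least $1/h+\dots+1/2+1$. Offline, each unit goes to the worker deactivated after it.

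(b) Use one worker and $h$ tasks, each requiring its whole capacity. Task $k$ has linear utility with total value $2^kr$. Let $x_k$ be its expected served fraction. The input could end after task $k$, so $\sum_{i\le k}2^{i-k}x_i\ge1-2^{-k}$. Summing over $k$ gives $2\sum_ix_i\ge h-1$.

(c) Let $h=\min\{m,\lfloor\log_2M\rfloor\}$, and let $A_1$ consist of $2^h$ workers. For $k=1,\dots,h$, skill $k$ equals 1 on $A_k$ and 0 elsewhere. Announce $|A_k|/2$ units with feature $e_k$, and let $A_{k+1}$ be the half of $A_k$ with larger expected loads. The average expected load of the active set grows by at least $1/2$ per round. Offline, round $k$ goes to $A_k\setminus A_{k+1}$. □

### B. DEPENDENCE ON THE NUMBER OF SKILLS

**Theorem 4:** Let $h\ge1$ be an integer, $m\ge12h^3$ and $M\ge2^h$. In the atomic case, there are skill vectors for which every complete scheduler has $\mathbb E[\mathrm{Fit}]\ge h/4$ on some feasible input.

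*Proof:* Draw $2^h$ independent uniform words of length $2h^2$ over an alphabet of size $6h$. Two given words agree in at least $2h$ places with probability at most

$$
\binom{2h^2}{2h}(6h)^{-2h}\le(e/6)^{2h}<4^{-h}.
$$

There are fewer than $4^h$ pairs, so we can fix words with all agreements below $2h$. Let $w_i\in\{0,1\}^{12h^3}$ indicate the (place, symbol) pairs of word $i$.

For workers $i\ne i'$, consider one A-task with $v=(w_i+w_{i'})/(2h^2)$. It takes time between $1/2$ and $1$ on $i$ and on $i'$. It takes time at least $h/2$ on every other worker.

Play $h$ rounds, starting with these $2^h$ workers active. In each round, pair the active workers and announce the A-task of each pair. Then deactivate one worker of each pair by a fair coin. The input is feasible, because each A-task can go to the deactivated member of its pair.

Credit each A-task to the worker who receives it, if that worker belongs to the pair. Otherwise credit it to the first member of the pair. Each round raises the average credit of the active workers by $1/2$, and the coins preserve this average in expectation. The final survivor therefore has credit $\chi\le h$ with $\mathbb E[\chi]=h/2$.

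If some A-task is assigned outside its pair, then $\mathrm{Fit}\ge h/2\ge\chi/2$. Otherwise the survivor has load at least $\chi/2$. Thus $\mathbb E[\mathrm{Fit}]\ge h/4$ for some fixed outcome of the coins. □

### C. DEPENDENCE ON THE NUMBER OF WORKERS

**Theorem 5:** Let $m\ge2$ and $h\ge1$ be integers, and let $t=\lceil\log^{(m-1)}h\rceil$. Suppose that $\log_2\log_2M\ge60ht$. In the atomic case, there are skill vectors for which every complete scheduler has $\mathbb E[\mathrm{Fit}]>h/6$ on some feasible input. Consequently, for all $m,M\ge2$, the worst-case expected fit is

$$
\Omega\left(\frac{\log\log M}{\log^{(m+1)}M}\right), \tag{11}
$$

with an absolute constant.

The proof makes one skill behave like many separate resources. We first describe these resources by a game.

A *layout* has positions $1,\dots,N$ and several levels. Each level partitions the positions into intervals called *blocks*. The top level has a single block, the *root*.

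A *request* has a position $x$ and a size $s_k$ for each level $k$. A deterministic *splitter* answers it irrevocably with fractions $\phi_k\ge0$ that sum to 1. The level-$k$ block containing $x$ then receives load $\phi_ks_k$.

**Lemma 3:** For $m,h,t$ as in Theorem 5, there is a layout with $16h\le N\le2^{20ht}$ and at most $\min\{m,N\}$ levels, together with an adaptive adversary. The adversary issues at most $N$ requests, with all sizes in $[1/N,N]$. Against every splitter:

(i) the requests can be assigned whole, offline, so that every block has load at most 1;

(ii) the splitter puts load greater than $h$ on some block.

The proof is in Appendix C.

*Proof of Theorem 5:* Take this layout and put $Q=2hN^3\le N^4$.

*Workers.* Number the blocks of each level $1,2,\dots$ from left to right. Suppose that block $\tau$ of level $k$ starts at position $l$. Represent it by $Q^l$ workers with skill vector $2^\tau Q^{-l}e_k$. Their total skill is $2^\tau$. The number of workers is at most $2NQ^N\le2^{N^3}\le M$.

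*Tasks.* Consider a request at position $x$, lying in block $\tau_k$ of level $k$. Represent it by an L-task with $Q^x$ A-tasks and feature coordinates

$$
v_k=\frac{2Q^x}{2^{\tau_k}s_k}.
$$

On a worker of level $k$ whose block has number $\tau$ and starts at $l$, one A-task takes time

$$
\tfrac12\,s_k\,Q^{l-x}\,2^{\tau_k-\tau}. \tag{12}
$$

*Feasibility.* Follow the assignment in Lemma 3(i). A request assigned to level $k$ has $s_k\le1$, and its block has $l\le x$. By (12), it adds average load $s_k/2$ to the workers of that block, and each of its A-tasks takes time at most $1/2$. The average load in each block is thus at most $1/2$. Giving each A-task to a least loaded worker of its block keeps every load at most 1.

*The splitter.* Call an A-task *misplaced* if it goes to a worker of some level $k$ with $\tau>\tau_k$. In that case $l-x\ge\tau-\tau_k\ge1$, so (12) is at least $Q/(4N)=hN^2/2$.

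Let $\phi_k$ be the expected fraction of the L-task that goes to level $k$ without being misplaced. Add the expected misplaced fraction to the fraction of the root. These numbers depend only on the input so far, so they define a deterministic splitter. Playing the adversary against it produces one fixed feasible input. Let $F=\mathbb E[\mathrm{Fit}]$ on this input.

*Loads.* Consider block $\tau$ of level $k$. Its A-tasks that go to level $k$ without being misplaced are served by blocks $1,\dots,\tau$ of that level. These blocks have total skill less than $2^{\tau+1}$. For each such A-task, the worker's skill times the processing time is $1/v_k=2^{\tau-1}s_kQ^{-x}$. Summing and taking expectations shows that these A-tasks put load at most $4F$ on the block in the game.

By Markov's inequality, some A-task is misplaced with probability at most $2F/(hN^2)$. There are at most $N$ requests, each of size at most $N$. So misplaced fractions add at most $2F$ to the root. Every block therefore has load at most $6F$, and Lemma 3(ii) gives $F>h/6$.

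For (11), put $B=\log\log M$ and $h=\lfloor B/(120\log^{(m-1)}B)\rfloor$. If $h\ge1$, the hypothesis holds. If $h=0$, the trivial lower bound 1 suffices. □

### D. THE COMPETITIVE RATIO

Let $\rho(m,M)$ be the best competitive ratio for makespan when every A-task must be assigned, in the worst case over known skill vectors. The optimal makespan is not given to the scheduler.

**Corollary 1:** For all $m,M\ge2$, and for both deterministic and randomized schedulers,

$$
\rho(m,M)=\Omega\left(\min\{\log M,\ m^{1/3}\}+\frac{\log\log M}{\log^{(m+1)}M}\right),
$$

$$
\rho(m,M)=O\left(\min\{\log M,\ (m\log m)^{1/3}\}+\log\log M\right).
$$

*Proof:* The lower bound follows from Theorems 4 and 5, since their inputs have optimal makespan at most 1.

For the upper bound we use doubling [4]. Start with a guess $\lambda$ equal to the least processing time of the first A-task. Run OAS in complete mode with all times divided by $\lambda$. If $\Phi>2r$, or if the next A-task has no admissible worker, double $\lambda$ and continue with a fresh copy of OAS.

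By (7), a copy adds at most $\lambda\rho_0$ to any load, where $\rho_0=g+\log_\beta(6Z)$. By the proof of Theorem 2, no restart occurs once $\lambda$ is at least the optimal makespan. The guesses therefore sum to at most four times that makespan, and the ratio is at most $4\rho_0$. □

Table 2 displays the main regimes.

**TABLE 2.** Competitive ratio for atomic tasks.

| Number of skills | $\rho(m,M)$ |
|---|---|
| $m=1$ | $\Theta(1)$, by [4] |
| $m=2$ | $\Omega(\log\log M/\log\log\log M)$ and $O(\log\log M)$ |
| $\log^*M\le m\le(\log\log M)^3/\log\log\log M$ | $\Theta(\log\log M)$ |
| $(\log\log M)^3\le m\le(\log M)^3$ | $\Omega(m^{1/3})$ and $O((m\log m)^{1/3})$ |
| $m\ge(\log M)^3$ | $\Theta(\log M)$ |

## VII. CONCLUSION

We have studied the overload needed to match the offline utility when skills are known and tasks are dispatched immediately. For a common deadline and a feasible workload, divisible tasks need overload about $\ln m$ in an arbitrarily large crowd. Atomic tasks with $m\ge2$ need about $\min\{m^{1/3},\log M\}+\log\log M$.

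Three gaps remain. The bounds in $m$ differ by a factor $(\log m)^{1/3}$. The bounds in $M$ differ by an iterated logarithm when $m<\log^*M$. We also have not shown that the term $\log T$ is necessary for general deadlines.

## APPENDIX

### A. PROOF OF LEMMA 1

*Proof:* We use the Kiefer–Wolfowitz theorem [15] in the form of [16, Theorem 21.1]. Let a finite set $U$ span a Euclidean space of dimension $D\ge1$. Then there is a probability vector $\pi$ on $U$, with at most $D(D+1)/2$ nonzero entries, such that $G=\sum_u\pi(u)uu^\top$ is invertible and $u^\top G^{-1}u\le D$ for all $u\in U$.

Apply this to the tensors $u_i=w_i^{\otimes q}$ of the given workers, within their span. These tensors are symmetric, so

$$
D\le\binom{m+q-1}{q}\le(2em/q)^q=g^{2q}.
$$

Let $C$ contain one worker for each tensor in the support of $\pi$. Then $|C|\le D^2\le g^{4q}$.

For $v\ge0$, let $z$ be the orthogonal projection of $v^{\otimes q}$ onto the span. For every given worker $i$, the Cauchy–Schwarz inequality yields

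$$
(w_i^\top v)^{2q}=(u_i^\top z)^2\le(u_i^\top G^{-1}u_i)(z^\top Gz)\le g^{2q}\max_{i'\in C}(w_{i'}^\top v)^{2q}.
$$

Taking roots proves the lemma. □

### B. PROOF OF LEMMA 2

*Proof:* On $[0,1]$ we have $\beta^z-1\le z/2$. So the claim holds if $i$ is admissible.

Suppose that it is not. Write $\ell=\ell(i)$ and $p=\max_Ip_{iI}\le1$. Some interval $J\supseteq[a_j,d_j]$ violates (7), so

$$
y_{iJ}>\frac{\kappa\Phi}{\beta\ell}=\frac{2T\beta^g\Phi}{\ell}.
$$

By (1), $p_{iJ}\ge p/T$. Hence

$$
\frac12\sum_Iy_{iI}p_{iI}\ge\frac{p\,\beta^g\Phi}{\ell}. \tag{13}
$$

Property (S) supplies $\ell$ distinct substitutes, one in each of the first $\ell$ layers. Their prices sum to at most $\Phi$. So one of them, say $i'$, has $\sum_Iy_{i'I}\le\Phi/\ell$.

This worker has $p_{i'I}\le gp\le g$ for all $I$. It is admissible, because

$$
y_{i'I}\,\beta^{p_{i'I}}\le\frac{\beta^g\Phi}{\ell}\le\frac{\kappa\Phi}{\ell(i')}.
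$$

Its cost is at most $(\Phi/\ell)(\beta^{gp}-1)$. By convexity, $\beta^{gp}-1\le p(\beta^g-1)$. Comparing with (13) finishes the proof. □

### C. PROOF OF LEMMA 3

*Proof:* Fix $h$. A *$(c,N)$-gadget* is a layout with $N$ positions and an adversary that issues at most one request per position, with sizes in $[1/N,N]$. We require that, against every splitter:

- property (i) holds;
- some non-root block receives load greater than $h$, or the root receives load at least $c$.

One level with one request of size 1 is a $(1,1)$-gadget.

*Adding a level.* Take a $(c,N)$-gadget with $c\le h$, and an integer $b\ge2$. Put $H=\lceil2h/c\rceil\ge2$. We build a $(bc/2,N')$-gadget with one more level, where $N'=Hb^{H-1}N$.

Place $Hb^{H-1}$ copies of the old layout side by side, in consecutive groups of $H$. Merge the old roots of each group into one block, called a *hub*. Add a new root above the hubs.

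The adversary plays stages $\nu=1,\dots,H$. Stage $\nu$ has a set $A_\nu$ of $b^{H-\nu}$ active hubs, and $A_1$ contains all hubs. For each hub in $A_\nu$, the adversary plays the old gadget in the $\nu$-th copy of that hub.

A request with old root size $s$ gets size $s$ on the hub and size $\varepsilon_\nu s$ on the new root, where

$$
\varepsilon_\nu=\frac{b}{H|A_\nu|}.
$$

The old adversary treats the sum of these two fractions as its root fraction. After a stage $\nu<H$, the $|A_\nu|/b$ most loaded hubs of $A_\nu$ form $A_{\nu+1}$.

Since $1/(Hb^{H-1})\le\varepsilon_\nu\le b$, all sizes lie in $[1/N',N']$.

Offline, use the old assignment in every copy that is played. Requests assigned to an old root go to the hub if this is the hub's last active stage, and to the new root otherwise. Each hub receives at most 1. The new root receives at most $\sum_{\nu<H}|A_{\nu+1}|\varepsilon_\nu<1$. This proves (i).

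Now suppose that the splitter keeps every non-root load at most $h$. Let $z_\nu$ be the average load added to the hubs of $A_\nu$ in stage $\nu$. Passing to the most loaded hubs never lowers the average load. So the last hub has load at least $\sum_\nu z_\nu$, and hence $\sum_\nu z_\nu\le h$.

In each copy that is played, the old adversary sees root load at least $c$. The new root therefore receives at least

$$
\sum_{\nu=1}^H\varepsilon_\nu|A_\nu|(c-z_\nu)\ge\frac bH(Hc-h)\ge\frac{bc}2 .
$$

This completes the step. Since $H\le b^{H-1}$ and $H-1\le2h/c$, we also have

$$
\log_2N'\le\log_2N+\frac{4h}{c}\log_2b. \tag{14}
$$

*Choosing the parameters.* Put $t_1=t$, $t_{k+1}=2^{t_k}$, $c_0=1$ and $c_k=4^{t_k}$ for $k\ge1$. Step $k$ uses the integer $b_k=2c_k/c_{k-1}$ and turns $c_{k-1}$ into $c_k$. Stop at the first $k$ with $c_k>h$. Then (ii) holds.

By induction, $t_k\ge\log^{(m-k)}h$ for $1\le k\le m-1$. Thus $c_{m-1}\ge4^{\log h}>h$. So there are at most $m-1$ steps and at most $m$ levels.

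The first step has $H=2h$ and $b_1\ge8$, so $N\ge16h$. Every step at least doubles $N$, so there are at most $N$ levels.

Finally, $\log_2b_1=2t+1$. For $k\ge1$ we have $t_k\ge k$, and so

$$
\frac{\log_2b_{k+1}}{c_k}\le\frac{2\cdot2^{t_k}}{4^{t_k}}\le2^{1-k}.
$$

Summing (14) gives $\log_2N\le4h(2t+3)\le20ht$. □
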